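# PAC-Learning Monotone DNF in $O(\sqrt{\log n})$ Rounds of Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that monotone DNF formulas with $t$ terms are PAC-learnable in polynomial time, under any distribution, with $O(\sqrt{\log t}+\log(1/\epsilon))$ rounds of membership queries. For polynomial size and constant error this is $O(\sqrt{\log n})$ rounds, where Bshouty's parallel algorithm takes $O(\log n)$. The saving comes from the negative examples, which that algorithm discards.

We then prove two lower bounds. A learner that discards the negative examples, or whose hypothesis must imply the target, needs $(1-o(1))\log n/\log\log n$ rounds of polynomially many queries. Under cryptographic assumptions, no polynomial time learner of any kind can work in $o(\log\log n/\log\log\log n)$ rounds.

## 1 Introduction

Monotone DNF is the classical example of a class that is PAC-learnable in polynomial time with the help of membership queries [V84, A88]. The original algorithms ask their queries one at a time. Bshouty [Bs95] gave a parallel version of the monotone theory of [Bs93]. Its main subroutine learns a hypothesis in $\mathcal M^{D,\eta}(f)$, which is a one-sided approximation of the monotone extension of $f$. The subroutine throws away the negative examples, finds a matching among the positive ones, replaces each matched pair by its bitwise AND, and repeats. For a monotone target on $n$ variables this is a PAC-learner with $O(\log(n/\epsilon))$ rounds of queries.

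Throwing away the negative examples seems to cost nothing, since a hypothesis that implies $f$ is correct on all of them. We ask whether they could nevertheless save rounds, and we show that they do. Our results for polynomial size monotone DNF and constant error are as follows.

1. With negative examples, $O(\sqrt{\log n})$ rounds and polynomial time suffice. The hypothesis is a monotone DNF (Theorem 6).
2. Without them, $(1-o(1))\log n/\log\log n$ rounds of polynomially many queries are necessary, even with unlimited computation. The same bound holds for learning a hypothesis in $\mathcal M^{D,\eta}(f)$. Thus Bshouty's subroutine is optimal for its task up to a factor of $O(\log\log n)$ (Theorem 9).
3. Assuming local pseudorandom generators and digital signatures, no constant number of rounds suffices in polynomial time, even for weak learning. With subexponentially secure signatures, $o(\log\log n/\log\log\log n)$ rounds do not suffice (Theorem 12).

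The third result needs some assumption, because if P = NP then no queries are needed. It leaves a gap below the first result, which we do not close. Our algorithm is for monotone targets, and it gives no asymptotic saving when $\epsilon$ is polynomially small.

The algorithm stops the matching process early, when the merged groups are still too small for their ANDs to generalize. For each group it then builds a term that rejects every negative example in the sample. If this term also rejects a positive example $b$ of the group, the algorithm deliberately moves to an assignment whose satisfied terms all reject $b$. Terms that reject $b$ are rare among those still in play, so such a move eliminates almost all of them and cannot be repeated often.

We know of no published improvement on the round bound of [Bs95] for this problem, and of no published superconstant lower bound. Rounds have been studied for exact learning [BC92, Da00], and [Bs95] proves a lower bound for exact learning of decision trees. Those bounds do not apply to a learner that only has to approximate the target. Exact learning of monotone DNF from membership queries alone takes superpolynomially many queries in general [A88, ABM14].

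We use several known ideas. The grouping step is from [Bs95], the walk to the boundary of $f$ is from [V84, A88], and the error analysis uses Occam's razor [BEHW87] and sample compression [LW86]. Targets that reveal one layer per round appear in [KUW88, BC92, BS18]. Angluin and Kharitonov [AK95] used signatures to make queries useless for general DNF. That is impossible for monotone DNF, and our construction only delays the learner. It combines their idea with the hard examples of Daniely and Vardi [DV21], and with lists of local views of a PCP in the spirit of [LY94, FK00, BK22].

Section 2 describes the model. Section 3 gives the two basic operations and section 4 gives the algorithm. Sections 5 and 6 contain the two lower bounds.

## 2 The Model

The target $f$ is a monotone DNF over $X_1,\ldots,X_n$ with at most $t$ terms. The learner knows $n$ and $t$. For assignments $x,y\in\{0,1\}^n$, both $x\wedge y$ and $x\le y$ are taken entrywise. Let $Sat(x)$ be the set of terms of $f$ that $x$ satisfies. Then $x$ is *positive* if $Sat(x)\neq\emptyset$ and *negative* otherwise, and
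$$Sat(x\wedge y)=Sat(x)\cap Sat(y).$$
We write $\log$ for the logarithm to base 2.

An *$r$-round learner* first draws labelled examples from an unknown distribution $D$. It then sends $r$ batches of membership queries. A batch may depend on the examples and on the answers to earlier batches. We assume that the learner's bounds on time, examples, queries and rounds are efficiently computable and hold whatever answers it receives.

In PAC-learning the learner must output, with probability at least $2/3$, a circuit $h$ with $\Pr_D[h\ne f]\le\epsilon$. Confidence $1-\delta$ is obtained by running $O(\log(1/\delta))$ copies side by side with error $\epsilon/2$ and comparing their outputs on fresh examples. The copies share their rounds.

Bshouty's set $\mathcal M^{D,\eta}(f)$ takes the following form when $f$ is monotone.

**Definition 1 [Bs95].** A function $h$ belongs to $\mathcal M^{D,\eta}(f)$ if $h\Rightarrow f$ and $\Pr_D[f=1,\ h=0]\le\eta$.

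## 3 Groups and Pivots

Let $B$ be a list of positive examples and $A$ a list of negative examples. Repeated examples count as different members.

### 3.1 Groups of Positive Examples

A *group* is a set of members of $B$ whose AND is positive. The next lemma is the matching process of [Bs95], stopped early.

**Lemma 1.** Let $k$ be a power of two. In $\log k$ rounds of at most $|B|^2$ queries each, we can find disjoint groups of size $k$ that leave out fewer than $tk$ members of $B$.

**Proof.** Start with groups of size 1. In each round, query the AND of every two current groups and join them by an edge if the answer is 1. Take a maximal matching, merge the matched pairs and drop the other groups.

Two groups whose ANDs satisfy a common term are adjacent. Hence at most $t$ groups are dropped in each round, and at most $t(1+2+\cdots+k/2)<tk$ examples are lost. □

### 3.2 Pivots of Negative Examples

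Let $x$ be positive and $a\in A$. For $0\le j\le n$, let $x^j$ agree with $x\wedge a$ in the first $j$ entries and with $x$ in the others. Then $x^0=x$ is positive and $x^n\le a$ is negative.

**Definition 2.** The *pivot* $j(x,a)$ is the least $j$ with $f(x^j)=0$. For this $j$ we write $x[a]=x^{j-1}$. The *pivot term* of $x$ is
$$H_x=\bigwedge_{a\in A}X_{j(x,a)}.$$
If $H_x(b)=0$, we define $x/b=x[a]$, where $a$ is the first member of $A$ with $b_{j(x,a)}=0$.

One round of $n|A|$ queries determines $H_x$ and all the assignments $x[a]$.

**Lemma 2.** For every positive $x$ we have

1. $H_x(a)=0$ for all $a\in A$.
2. If $H_x(b)=0$ then $\emptyset\ne Sat(x/b)\subseteq Sat(x)\setminus Sat(b)$.

**Proof.** Let $j=j(x,a)$. Since $f(x^{j-1})\ne f(x^j)$, step $j$ changes entry $j$ from 1 to 0. So $a_j=0$, which gives (1).

The assignment $x[a]$ is positive and $x[a]\le x$. It becomes negative when entry $j$ is set to 0, so every term in $Sat(x[a])$ contains $X_j$. If $b_j=0$, then $b$ satisfies none of these terms. This gives (2). □

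## 4 The Learning Algorithm

We may assume that $t\ge2$ and that $1/\epsilon\ge2$ is an integer. Put
$$R=\left\lceil\sqrt{\log t}\,\right\rceil,\qquad \xi=\frac\epsilon8,\qquad \ell=\frac{R2^R}{\xi},\qquad g=\frac t\xi .$$
Let $k$ be the least power of two with
$$k\ge\frac{64\ell}{\epsilon}\ln(gk+1).\tag{1}$$
The algorithm uses $s=gk$ positive examples and $m=(2ng+3)/\epsilon$ negative examples.

The procedure in Figure 1 fits a term to one group $Q$ of size $k$.

> **Fit**$(Q)$
>
> 1) Draw $\ell$ members of $Q$ uniformly and independently. Let $x$ be their AND.
> 2) Repeat $R$ times:
>    - 2.1) Compute $H_x$ with one round of queries.
>    - 2.2) If $H_x$ rejects at most $\xi k$ members of $Q$, return $H_x$.
>    - 2.3) Choose $b$ uniformly among the rejected members and set $x\leftarrow x/b$.
> 3) Fail.

Figure 1: *Fitting a term to a group.*

**Lemma 3.** Fit$(Q)$ fails with probability at most $1/e$. Given $f$ and $A$, a returned term is determined by a sequence of at most $2\ell$ members of $Q$.

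**Proof.** The first $x$ is positive because $Q$ is a group, and the later ones are positive by lemma 2. Suppose the procedure fails, and consider a term satisfied by the last $x$. By lemma 2 this term accepts all $\ell$ examples of step 1 and rejects all $R$ examples chosen in step 2.3.

Fix a term $T$ of $f$, and let $p$ be the fraction of $Q$ that it rejects. It accepts the examples of step 1 with probability $(1-p)^\ell$. Each choice in step 2.3 is uniform over more than $\xi k$ members of $Q$. So, whatever happened before, $T$ rejects the chosen member with probability at most $p/\xi$.

The function $e^{-p\ell}p^R$ is largest at $p=R/\ell$. The probability that $T$ behaves as described is therefore at most
$$e^{-p\ell}\left(\frac p\xi\right)^R\le\left(\frac{R}{e\xi\ell}\right)^R=e^{-R}2^{-R^2}\le\frac1{et}.$$
Summing over the terms of $f$ proves the first claim.

A returned term is determined by the $\ell$ examples of step 1, followed by the fewer than $R\le\ell$ examples chosen in step 2.3. □

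The whole algorithm is in Figure 2.

> **Monotone-DNF-Algorithm**
>
> 1) Draw $50(s+m)/\epsilon$ examples.
> 2) If fewer than $s$ are positive, return 0. If fewer than $m$ are negative, return 1.
> 3) Let $B$ be the first $s$ positive examples and $A$ the first $m$ negative examples.
> 4) Form groups of size $k$ as in lemma 1.
> 5) For all groups $Q$ in parallel, run $\lceil\ln(20g)\rceil$ independent copies of Fit$(Q)$. Keep one returned term for each group. If some group has none, fail.
> 6) Return the disjunction $h$ of the kept terms.

Figure 2: *Learning monotone DNF in few rounds.*

If one of the two labels has probability zero, step 2 returns a correct constant. Otherwise let $D^+$ and $D^-$ be $D$ conditioned on $f=1$ and on $f=0$. Regard the examples as the beginning of an infinite sequence, and define $B$ and $A$ from that sequence. They are then independent samples from $D^+$ and $D^-$.

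**Lemma 4.** The probability that step 6 returns an $h$ with $\Pr_{D^-}[h=1]>\epsilon$ is less than $1/20$.

**Proof.** There are at most $g$ groups, so $h$ is one of at most $(2^n+1)^g\le e^{2ng}$ formulas. By lemma 2 it rejects all of $A$. A fixed formula with error above $\epsilon$ under $D^-$ does so with probability at most $e^{-\epsilon m}$. Finally, $e^{2ng-\epsilon m}=e^{-3}<1/20$. □

There are too few positive examples for the same argument, since $s$ does not depend on $n$. For them we use the short descriptions given by lemma 3.

**Lemma 5.** The probability that step 6 returns an $h$ with $\Pr_{D^+}[h=0]>\epsilon$ is less than $1/20$.

**Proof.** Fix $A$. Fewer than $tk=\xi s$ members of $B$ lie outside the groups, and $h$ rejects at most a fraction $\xi$ of each group. So $h$ rejects at most $2\xi s=\epsilon s/4$ members of $B$.

A *description* consists of $g$ sequences of indices into $B$, each of length at most $2\ell$. Each nonempty sequence specifies a term as in lemma 3, provided that the operations involved are defined. The description specifies the disjunction of these terms. The output $h$ has a description, and by (1) the number of descriptions is at most
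$$(s+1)^{2\ell g}\le e^{\epsilon s/32}.$$

Fix a description and condition on the examples that it names. There are at most $2\ell g\le s/2$ of them. The specified formula, if defined, is now fixed, and the other members of $B$ are still independent draws from $D^+$. If the formula has error above $\epsilon$ under $D^+$, the expected number of these that it rejects exceeds $\epsilon s/2$. By the Chernoff bound, it rejects at most $\epsilon s/4$ of them with probability at most $e^{-\epsilon s/16}$.

The union bound over descriptions gives $e^{-\epsilon s/32}=e^{-tk/4}<1/20$. □

**Theorem 6.** Monotone DNF formulas with $t$ terms are PAC-learnable under any distribution in time $poly(n,t,1/\epsilon)$ with
$$2\sqrt{\log t}+2\log\frac1\epsilon+O\left(\log\log\frac t\epsilon\right)$$
rounds of membership queries. The hypothesis is a monotone DNF with at most $8t/\epsilon$ terms.

**Proof.** Returning 0 in step 2 is wrong only if $\Pr_D[f=1]>\epsilon$. In that case the expected wait for $s$ positive examples is below $s/\epsilon$, so by Markov's inequality 0 is returned with probability at most $1/50$. The same argument applies to returning 1.

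By lemma 3, step 5 fails with probability at most $1/20$. Together with lemmas 4 and 5, this shows that the output has error at most $\epsilon$ except with probability $2/50+3/20<1/3$.

The algorithm uses $\log k+R$ rounds. From (1) we have $k=O((\ell/\epsilon)\log(g\ell/\epsilon))$, and so
$$\log k\le R+2\log(1/\epsilon)+O(\log\log(t/\epsilon)).$$
All the parameters are polynomial in $n$, $t$ and $1/\epsilon$. □

The work between rounds consists of maximal matching, counting and selection, all of which have efficient parallel algorithms (see [L86] for matching). So the learner also runs in polylogarithmic time on polynomially many processors.

## 5 Lower Bound for Learning $h\in\mathcal M^{D,\eta}(f)$

Both lower bounds use a random monotone function that keeps the learner, for $r$ rounds, from finding a positive assignment with many zeros.

Let $\mu$ be a distribution on the variables, and let $\|x\|=\mu(\{X_i : x_i=0\})$. Given positive integers $\lambda,u,r$ and a real $p_0>0$, put
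$$\theta=\lambda4^u,\qquad K=\lceil4\lambda/u\rceil+3,\qquad p_j=K^jp_0.$$
We require $p_r\le1/2$.

**Definition 3.** For $1\le j\le r$, the *lock* $F_j$ is a disjunction of $\theta$ terms. Each term is the conjunction of $\lfloor u/p_{j-1}\rfloor$ variables drawn from $\mu$. All the draws are independent.

**Lemma 7.** For every fixed $x$ we have

1. If $\|x\|\le p_{j-1}$ then $\Pr[F_j(x)=0]\le e^{-\lambda}$.
2. If $\|x\|>p_j$ then $\Pr[F_j(x)=1]\le e^{-\lambda}$.

**Proof.** Since $1-y\ge4^{-y}$ on $[0,1/2]$, in case (1) each term accepts $x$ with probability at least $4^{-u}$. All $\theta$ terms reject it with probability at most $e^{-\theta4^{-u}}=e^{-\lambda}$.

Each term is made of at least $u/(2p_{j-1})$ draws. So in case (2) it accepts $x$ with probability at most $e^{-Ku/2}$, and
$$\theta e^{-Ku/2}\le\lambda4^ue^{-2\lambda-3u/2}\le e^{-\lambda}.\qquad\Box$$

Let $G$ be a boolean function and let $D$ be a distribution on assignments with $\|x\|\le p_0$, both chosen independently of the locks. The *real run* of a learner is its run on the target
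$$f=G\wedge F_1\wedge\cdots\wedge F_r .$$
The *ideal run* uses the same example points and coins, with the following labels and answers. The examples are labelled by $G$. A query $x$ in round $j$ is answered by $(G\wedge F_1\wedge\cdots\wedge F_j)(x)$ if $\|x\|\le p_j$, and by 0 otherwise. In particular, the ideal run evaluates $G$ only where $\|x\|\le p_r$.

**Lemma 8.** If an $r$-round learner uses at most $q$ examples and queries in total, its real and ideal runs coincide with probability at least $1-qre^{-\lambda}$.

**Proof.** Count the examples as round 0. They are independent of all the locks. For $j\ge1$, a query $x$ in round $j$ of the ideal run is independent of $F_j,\ldots,F_r$.

If $\|x\|>p_j$, the ideal answer differs from $f(x)$ only when $F_j(x)=1$. If $\|x\|\le p_j$, it differs only when $F_i(x)=0$ for some $i>j$, and here $\|x\|\le p_{i-1}$. By lemma 7 either event has probability at most $re^{-\lambda}$. When all labels and answers in the ideal run agree with $f$, the two runs are the same. □

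**Theorem 9.** Let $n$ be sufficiently large, $q\ge n$ and $\lambda=\lceil3\log q\rceil$. Consider a learner for monotone DNF with at most $n$ terms that uses at most $q$ examples and queries. Suppose that one of the following holds.

1. For every $f$ and $D$ it outputs an $h\in\mathcal M^{D,1/4}(f)$ with probability at least $2/3$.
2. It PAC-learns with $\epsilon=1/8$ and never reads the assignment of a negative example.

Then it uses more than
$$\frac{\log(n/(2\lambda))}{\log(4\lambda+3)}$$
rounds, provided that this quantity is at least 1. For $q=poly(n)$ the bound is $(1-o(1))\log n/\log\log n$.

**Proof.** Let $r$ be the integer part of the displayed quantity, and suppose that $r$ rounds suffice. Take $\mu$ uniform, $u=1$ and $p_0=\lambda/n$. Then $K=4\lambda+3$ and $p_r\le1/2$.

To sample from $D$, draw $\lambda$ entries uniformly and independently, set them to 0, and set all others to 1. Draw a secret $z$ from $D$ and let
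$$G=\bigvee_{i:\,z_i=0}X_i .$$
The target $f=G\wedge F_1\wedge\cdots\wedge F_r$ has at most $\lambda(4\lambda)^r\le n$ terms, and $f(z)=0$. For a fixed $x$ with $\|x\|\le1/2$,
$$\Pr_z[G(x)=0]=\|x\|^\lambda\le2^{-\lambda}.\tag{2}$$

Consider a third run, which is the ideal run with $G$ replaced by the constant 1. It is independent of $z$. By (2) and lemma 8, it coincides with the real run except with probability $q(r+1)2^{-\lambda}$.

Let $E$ be the event that $\Pr_D[h=1]\ge1/2$ and $h(z)=0$. In the third run $z$ is a draw from $D$ independent of $h$, so $E$ has probability at most $1/2$.

By (2) and lemma 7, the expectation of $\Pr_D[f=0]$ is at most $(r+1)2^{-\lambda}$. Hence $\Pr_D[f=0]\le1/4$ except with probability $4(r+1)2^{-\lambda}$. When this holds, the two conditions
$$h(z)=0,\qquad \Pr_D[f=1,\ h=0]\le1/4\tag{3}$$
imply $E$. So the real run achieves (3) with probability at most
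$$\tfrac12+(q+4)(r+1)q^{-3}<\tfrac23 .$$

Every $h\in\mathcal M^{D,1/4}(f)$ satisfies (3), which rules out case 1.

In case 2, run the learner on the distribution that gives $z$ with probability $1/2$ and a draw from $D$ otherwise. This can be simulated without knowing $z$, because the learner does not read negative examples. Error at most $1/8$ under this distribution implies (3), which rules out case 2. □

## 6 Lower Bound for PAC-Learning

We now let the learner use all its examples and output any circuit. By lemma 8 it is enough to construct a small monotone DNF that is hard to learn from queries with few zeros. The symbols $k$ and $m$ have new meanings in this section.

### 6.1 Assumptions and Tools

For a predicate $P:\{0,1\}^d\to\{0,1\}$, a seed $z\in\{0,1\}^N$ and a tuple $w\in[N]^d$, write $P_z(w)=P(z_{w_1},\ldots,z_{w_d})$. The following assumption on Goldreich's generator [G00] is the one used in [DV21].

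**Local generator assumption.** For every constant $c>1$ there are a constant $d$ and a predicate $P$ with the following property. Take $N^c$ independent uniform $d$-tuples $w$ of distinct elements of $[N]$, each accompanied by a bit. No probabilistic polynomial time algorithm distinguishes, with advantage greater than $1/3$, the bits $P_z(w)$ for a uniform secret $z$ from independent uniform bits.

We also use a stateless signature scheme for $\kappa$-bit messages, with security parameter $\kappa$ and deterministic verification. It is *secure against size $T(\kappa)$* if circuits of that size, given the verification key and a signing oracle, sign a new message with probability $o(1)$. Schemes secure against all polynomial sizes exist if one-way functions with the same security exist [R90].

The next two facts are unconditional. Both hold with some absolute constant $0<\rho<1$.

*Codes* [J72]. There is a binary linear code $Enc$ of polynomial length that can be encoded, and decoded from a fraction $\rho$ of errors, in polynomial time.

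*PCPs of proximity* [BGHSV06, Di07]. A circuit $V(y)$ can be transformed in polynomial time into a 3CNF $\Psi(y,y')$ with two properties. From any $y$ accepted by $V$, one can compute in polynomial time a $y'$ with $\Psi(y,y')=1$. If $(y,y')$ violates at most a fraction $\beta<\rho$ of the clauses, then $y$ is within relative distance $\beta/\rho$ of an input accepted by $V$.

### 6.2 The Target Function

Fix $d$, $P$, a seed $z$, a verification key and an integer $k\ge d+1$. Write $w\in[N]^d$ as $d$ binary blocks, padded with zeros to $\kappa$ bits. We will have $\kappa\ge d\lceil\log N\rceil$. Before encoding, pad messages and signatures with zeros to a common length.

Let $V$ accept exactly the strings $y=(Enc(w),Enc(\sigma))$ in which $\sigma$ is a valid signature of the message $w$. Let $\Psi$ be the corresponding 3CNF. We call its variables *positions*. A signed message gives, in polynomial time, an assignment $\pi$ to the positions that satisfies $\Psi$.

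Choose $L=poly(\kappa)$ and a map $pos$ from $[L]$ to the positions with the following property. For uniform $j$, with probability $1/2$ the position $pos(j)$ is a uniform position of $y$, and with probability $1/2$ it is the position of a uniform literal of a uniform clause. Put
$$\gamma=\rho^2/12,\qquad k'=\lceil2k/\gamma\rceil,\qquad m=\lceil k'^2/\gamma\rceil .$$
A *window* is a tuple $S=(j_1,\ldots,j_m)\in[L]^m$. For an assignment $\varphi$ to its positions, let
$$\varphi(S)=(\varphi_{pos(j_1)},\ldots,\varphi_{pos(j_m)}).$$

The target has two kinds of variables:

- $X_{i,v}$ for $i\in[d]$ and $v\in[N]$, each of weight 1;
- $Y_{S,\alpha}$ for windows $S$ and $\alpha\in\{0,1\}^m$, each of weight $L^{-m}$.

An assignment $x$ to these variables is *light* if its zeros have total weight at most $k$. Its zeros define the lists
$$Z_i(x)=\{v: X_{i,v}=0\},\qquad \Lambda_x(S)=\{\alpha:Y_{S,\alpha}=0\}.$$
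The *candidates* of $x$ are the members of $Z_1(x)\times\cdots\times Z_d(x)$. A light $x$ has at most $k^d$ candidates, and its lists $\Lambda_x(S)$ have average size at most $k$.

A signed message is represented by the assignment $x(w,\sigma)$ with $Z_i=\{w_i\}$ and $\Lambda(S)=\{\pi(S)\}$. Its zeros have weight $d+1$.

**Definition 4.** A *refutation of $w$ in $x$* is a set of at most $3k'+1$ windows, each with $|\Lambda_x(S)|\le k'$, such that no assignment $\varphi$ to their positions has all of the following properties.

- (a) $\varphi(S)\in\Lambda_x(S)$ for each of these windows.
- (b) $\varphi$ satisfies every clause of $\Psi$ whose positions are all in its domain.
- (c) $\varphi$ agrees with $Enc(w)$ on the part of its domain that lies in the first half of $y$.

Let $G(x)=1$ if and only if every candidate $w$ of $x$ with $P_z(w)=0$ has a refutation in $x$.

The only candidate of $x(w,\sigma)$ is $w$, and $\pi$ shows that it has no refutation. Therefore
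$$G(x(w,\sigma))=P_z(w).\tag{4}$$

The next lemma shows that a light assignment can avoid a refutation of $w$ only by containing a signature of $w$.

**Lemma 10.** Given a light $x$ and a tuple $w$, in time $\kappa^{O(k^3)}$ we can find a refutation of $w$ in $x$ if there is one, and a valid signature of $w$ otherwise.

**Proof.** Exhaustive search finds a refutation within this time if there is one. Suppose there is none.

Call a pair $(S,e)$ with $e\in[m]$ *bad* if $|\Lambda_x(S)|>k'$, or if two members of $\Lambda_x(S)$ differ only in entry $e$. At most a fraction $\gamma/2$ of the windows have lists longer than $k'$. Every other window is in at most $\binom{k'}2\le\gamma m/2$ bad pairs. So at most a fraction $\gamma$ of all pairs are bad.

By averaging, we can fix $e$ and all entries of a window except entry $e$ so that the following holds. If $S_j$ is the window with $j$ in entry $e$, then $(S_j,e)$ is bad for at most $\gamma L$ values of $j$. Call the other values *good*, and fix a good value $j_0$.

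A position $p$ is *erased* if no good $j$ has $pos(j)=p$. For every other position fix such a value $j(p)$. By the choice of $pos$, the erased positions form at most a fraction $2\gamma$ of $y$ and meet at most a fraction $6\gamma$ of the clauses.

For each $\alpha\in\Lambda_x(S_{j_0})$ define an assignment $\pi^\alpha$ to all positions. If $p$ is not erased, at most one member of $\Lambda_x(S_{j(p)})$ agrees with $\alpha$ outside entry $e$. If there is one, let $\pi^\alpha_p$ be its entry $e$. In all other cases let $\pi^\alpha_p=0$.

A *check* is either a clause with no erased position, or the requirement that one unerased position in the first half of $y$ agrees with $Enc(w)$. We claim that some $\pi^\alpha$ passes all checks.

Suppose not, and pick a failed check for each $\alpha$. Collect $S_{j_0}$ and the windows $S_{j(p)}$ for the positions $p$ of the picked checks. These are at most $3k'+1$ windows, with lists of size at most $k'$. They are not a refutation, so some $\varphi$ has properties (a)–(c). Let $\alpha=\varphi(S_{j_0})$, and let $p$ be a position of the check picked for $\alpha$. The string $\varphi(S_{j(p)})$ belongs to $\Lambda_x(S_{j(p)})$ and agrees with $\alpha$ outside entry $e$. Hence $\pi^\alpha_p=\varphi_p$. So $\varphi$ fails this check too, contrary to (b) or (c). This proves the claim.

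An assignment that passes all checks violates at most a fraction $6\gamma$ of the clauses. Its $y$ part is therefore within distance $6\gamma/\rho=\rho/2$ of some accepted $(Enc(w'),Enc(\sigma))$, and each half is within distance $\rho$ of its codeword. The first half is also within distance $4\gamma\le\rho$ of $Enc(w)$. Thus $w'=w$, and decoding the second half gives a signature of $w$. All the choices above can be found by exhaustive search within the stated time. □

**Lemma 11.** There is a monotone DNF $G'$ with $\kappa^{O(k^{d+4})}$ terms that agrees with $G$ on all light assignments. The constant in the exponent may depend on $d$.

**Proof.** For each light $x$ with $G(x)=1$ we construct a monotone term $T_x$ with $T_x(x)=1$ and $T_x\Rightarrow G$. Then $G'$ is the disjunction of these terms.

Choose a refutation for each candidate $w$ of $x$ with $P_z(w)=0$, and let $\mathcal S$ be their union. Let $J$ be the set of positions of these windows that lie in the first half of $y$. By linearity we can write
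$$Enc(w)=E_1(w_1)+\cdots+E_d(w_d).$$
The *type* of $v$ in block $i$ is the pair $(z_v,E_i(v)|_J)$. Let $T_x$ be the conjunction of

- all $Y_{S,\alpha}$ with $S\in\mathcal S$ and $\alpha\notin\Lambda_x(S)$, and
- all $X_{i,v}$ such that no member of $Z_i(x)$ has the type of $v$ in block $i$.

Clearly $T_x(x)=1$. Suppose that $T_x(x')=1$ and that $w'$ is a candidate of $x'$ with $P_z(w')=0$. Some candidate $w$ of $x$ has the same type as $w'$ in every block. Then $P_z(w)=0$, and $Enc(w)$ agrees with $Enc(w')$ on $J$. Also $\Lambda_{x'}(S)\subseteq\Lambda_x(S)$ for all $S\in\mathcal S$. So the refutation chosen for $w$ refutes $w'$ in $x'$. This shows that $T_x\Rightarrow G$.

It remains to count the terms. We have $k'=O(k)$ and $m=O(k^2)$, so $|\mathcal S|=O(k^{d+1})$ and $|J|=O(k^{d+3})$. A window with its list is described by $O(k^3\log\kappa)$ bits. The sets $Z_i(x)$ contain at most $k$ elements altogether, and the block and type of each are described by $O(k^{d+3})$ bits. Hence $O(k^{d+4}\log\kappa)$ bits determine $T_x$. □

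### 6.3 The Reduction

**Theorem 12.** Suppose the local generator assumption holds, and let $C$ be a positive integer. Consider learners for monotone DNF with $n$ variables and at most $n$ terms that run in time $n^C$ and, under any distribution, output with probability at least $2/3$ a circuit of error at most $1/2-n^{-C}$.

1. If some signature scheme is secure against all polynomial sizes, no such learner uses $O(1)$ rounds.
2. If some signature scheme is secure against size $2^{\kappa^a}$ for a constant $0<a<1$, no such learner uses $o(\log\log n/\log\log\log n)$ rounds.

**Proof.** Suppose there is such a learner with $r\ge1$ rounds. Put $n=N^2$ and $q=n^C$. Take $d$ and $P$ from the assumption with $c=6C+1$, so that at least $q+q^3$ tuples are available.

*Parameters.* For the locks take
$$\lambda=\lceil4\ln q\rceil,\qquad u=\left\lfloor\frac{\log N}{8r}\right\rfloor .$$
Then $K=O(r)$ and $\theta^r\le N^{1/4+o(1)}$. Put $k=(d+1)K^r$.

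In case 1, $k$ is bounded, and we take $\kappa=\lfloor N^\beta\rfloor$ for a sufficiently small constant $\beta>0$. In case 2, $k=(\log N)^{o(1)}$, and we take $\kappa=\lceil(\log N)^{2/a}\rceil$. In both cases the signatures are secure against size $poly(N)$. Moreover, for large $N$, the bounds of lemmas 10 and 11 and the number $(2L)^m$ of $Y$ variables are all at most $N$.

Add dummy variables of weight 0, set to 1 in the examples, to reach $n$ variables. Let $W=dN+2^m$ be the total weight, let $\mu$ be proportional to the weights, and put $p_0=(d+1)/W$. Then $p_r=k/W\le1/2$, and $\|x\|\le p_r$ means exactly that $x$ is light. The target
$$f=G'\wedge F_1\wedge\cdots\wedge F_r$$
is a monotone DNF with at most $N\theta^r\le n$ terms. The distribution $D$ draws a uniform tuple $w$ of distinct elements, signs it, and outputs $x(w,\sigma)$.

*The distinguisher.* Call the first $q$ given tuples *training tuples* and the next $q^3$ *test tuples*. The distinguisher generates signature keys and locks. It turns the training tuples into examples, labelled by their given bits. It then simulates the ideal run of the learner with $G'$ replaced by the following function:

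> $\tilde G(x)=1$ if and only if every training tuple that has bit 0 and is a candidate of $x$ has a refutation in $x$.

This needs no knowledge of the seed, and by lemma 10 it takes polynomial time. Finally, the distinguisher signs and represents the test tuples and evaluates the learner's hypothesis on them. It accepts if the hypothesis disagrees with at most a fraction $1/2-1/(2q)$ of their bits.

*Uniform bits.* The test bits are independent of the predictions. By Hoeffding's inequality the distinguisher accepts with probability at most $e^{-q/2}$.

*Bits $P_z(w)$.* By (4) and lemma 11, the examples have the labels of the ideal run. If $\tilde G(x)\ne G'(x)$ for a light query $x$, then some candidate of $x$ is not a training tuple and has no refutation. Lemma 10 then gives a signature of that candidate.

This happens with probability $o(1)$. Indeed, a forger can choose the seed, the training tuples and the locks, get the training signatures from its oracle, and run the same simulation. It applies lemma 10 to every candidate of every light query, and its size is $poly(N)$.

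The simulation therefore coincides with the ideal run with probability $1-o(1)$. Apply lemma 8, counting the test points as additional examples. Since $(q+q^3)re^{-\lambda}=o(1)$, with probability $1-o(1)$ the simulation is the real run on $f$ and every test bit is the label given by $f$.

In the real run the hypothesis has error at most $1/2-1/q$ with probability at least $2/3$, and the test points are fresh draws from $D$. By Hoeffding's inequality the distinguisher accepts with probability at least $2/3-o(1)$.

Its advantage is thus $2/3-o(1)$, which contradicts the assumption. □
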